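# A first-order phase transition in the prior for Bayesian spatial monotonic regression

Claude

*Autonomous unpublished manuscript*

## Summary

We study the prior of Rohrbeck, Costain and Frigessi, which couples the monotonic step functions of neighbouring regions with strength $\omega$. Before coupling, each function takes values in $[0,1]$ and has a geometric number of steps with mean $\eta-1$. On the cubic lattice of dimension at least two, for any number of explanatory variables and all large $\omega$, we prove that the prior has a first-order phase transition at a value of $\eta$ lying between two powers of $\omega$. Below this value nearly all functions are identically zero, while above it nearly all have average level at least $1/3$. For one explanatory variable and $\eta\to\infty$, the collapse occurs at $\omega\sim\theta_c\,\eta(\log\eta)^3$, both on the lattice and on any fixed connected map, and we determine $\theta_c$ from the graph Laplacian. Under bounds on the likelihood ratio and the number of neighbours, sufficiently strong coupling also collapses the posterior, however many regions there are.

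*Some key words*: Chessboard estimate; Gibbs measure; Isotonic regression; Marked point process; Phase transition; Spatial dependence.

## 1. Introduction

Markov random field priors are used to share information between neighbouring regions, and a single parameter usually controls the amount of sharing. Its effect need not be gradual. The phase transitions of Ising and Potts priors restrict the useful range of this parameter (Green & Richardson, 2002; Carter & Calder, 2026), and exponential random graph models have a related degeneracy (Chatterjee & Diaconis, 2013).

Rohrbeck et al. (2018) construct a Markov random field whose value in each region is a monotonic function. Each function has a marked point process prior, following Saarela & Arjas (2011), and a Gibbs factor with parameter $\omega$ penalizes differences between neighbours. The normalizing constant is intractable, and $\omega$ is chosen by cross-validation. One might expect increasing $\omega$ to lead smoothly from independent functions to one common function drawn from the single-region prior. However, the preprint version of their paper notes that the mode consists of constant functions. We ask whether the mass of the prior moves to this mode gradually or abruptly, and at what coupling strength.

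Chessboard estimates (Fröhlich et al., 1978) are an established way of proving abrupt transitions caused by a conflict between energy and entropy (Dobrushin & Shlosman, 1981; Kotecký & Shlosman, 1982). Biskup & Kotecký (2006) show that they also exclude intermediate states, and He et al. (2025) give a criterion for finite-dimensional spins with quadratic coupling. We use this method. The general results do not locate the transition for the present model, in which each region carries a random and unbounded number of parameters. The new ingredients are concentration and small-ball estimates for the step-function prior.

In §2·2 we show that, on lattices of dimension at least two and for large $\omega$, the prior collapses discontinuously at a critical value of its complexity parameter. In §2·3 we find the exact asymptotic threshold for one explanatory variable. Consequences for the posterior are given in §2·4, and all proofs are in the Appendix.

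## 2. Model and results

### 2·1. *Prior and notation*

Let $X=[0,1]^m$ carry the componentwise order $\preceq$. Each of the $I=2^m-1$ non-empty sets $S\subseteq\{1,\ldots,m\}$ defines a face $X_S$, on which the coordinates outside $S$ are zero. Given a number of steps $N=n$, the counts $(n_S)$ are uniform over the non-negative integer vectors with sum $n$, and $n_S$ independent uniform locations are drawn on $X_S$. Given the locations $\xi=(\xi_1,\ldots,\xi_n)$, the marks are uniform on the order polytope
$$O(\xi)=\{t\in[0,1]^n:\ t_i\le t_j\text{ whenever }\xi_i\preceq\xi_j\}.$$
The function is $\lambda(x)=\max\{t_i:\xi_i\preceq x\}$, where the empty maximum is zero. Write $\phi_n$ for its distribution and, for $\eta>1$, put
$$\mu=\sum_{n\ge0}(1-1/\eta)^n\phi_n .$$
Then $\mu/\eta$ is the single-region prior, and $\mu$ gives mass one to the zero function.

The $K$ regions are the vertices of a graph. For $p>0$, the discrepancy between two functions is
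$$\Gamma(f,g)=\int_X\gamma_p\{f(x),g(x)\}\,\mathrm dx,\qquad\gamma_p(s,t)=(s^p-t^p)(s-t).$$
With unit weights for adjacent regions, the joint prior of Rohrbeck et al. (2018) is
$$\Pi(\mathrm d\lambda_1,\ldots,\mathrm d\lambda_K)=Z^{-1}e^{-\omega H}\prod_{k=1}^K\mu(\mathrm d\lambda_k),\qquad H=\sum_{k\sim k'}\Gamma(\lambda_k,\lambda_{k'}),\tag{1}$$
where the sum is over edges. The configuration in which all functions vanish shows that $Z\ge1$.

Let $N_k$ be the number of steps of $\lambda_k$, let $\bar N=K^{-1}\sum_kN_k$, and let $M_k=\int_X\lambda_k$ be its average level. If the regression includes a separate intercept, $\lambda_k=0$ means that the explanatory variables have no effect in region $k$.

### 2·2. *The phase transition on a lattice*

Let the graph be the torus $(\mathbb Z/\ell\mathbb Z)^d$, so that $K=\ell^d$, and let $\ell\to\infty$ through powers of two. The free energy $\Psi=\lim K^{-1}\log Z$ exists because the interaction is bounded (Georgii, 2011).

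**Theorem 1.** *Let $m\ge1$, $p>0$ and $d\ge2$. There are positive constants $a$, $b$ and $\omega_0$, depending only on $(m,p,d)$, such that every $\omega\ge\omega_0$ has a critical value $\eta_c(\omega)\in[\omega^a,\omega^b]$ with the following properties.*

*(i) If $1<\eta<\eta_c(\omega)$, then $\limsup_\ell E(N_k)\le\omega^{-a}$.*

*(ii) If $\eta>\eta_c(\omega)$, then $\liminf_\ell\Pi(M_k\ge1/3)\ge1-\omega^{-a}$.*

*(iii) At $\eta=\eta_c(\omega)$, the free energy is not differentiable in $\eta$, and there are at least two translation-invariant Gibbs measures on $\mathbb Z^d$. One gives probability at least $1-\omega^{-a}$ to $\{\lambda_k=0\}$, and another gives probability at least $1-\omega^{-a}$ to $\{M_k\ge1/3\}$.*

Hence, the proportion of regions with a non-zero function jumps from nearly zero to nearly one. For fixed large $\eta$, the prior is in regime (ii) when $\omega_0\le\omega<\eta^{1/b}$, and has collapsed when $\omega>\eta^{1/a}$. These bounds do not involve the number of regions.

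### 2·3. *The critical value for one explanatory variable*

Let $L$ be the Laplacian of a connected graph, that is, its degree matrix minus its adjacency matrix. Define
$$\kappa(L)=\inf_D\frac1K\operatorname{tr}\big\{(D^{-1/2}LD^{-1/2})^{1/2}\big\},\qquad\theta_c(L)=\frac{(p+1)^2}{27\,p\,\kappa(L)^2},\tag{2}$$
where $D$ ranges over positive diagonal matrices with trace $K$. The trace in (2) is the sum of the singular values of $L^{1/2}D^{-1/2}$, so it is at least $\operatorname{tr}(L^{1/2}D^{-1/2})$. Hölder's inequality, and taking $D$ to be the identity, then give
$$\Big\{\frac1K\sum_k(L^{1/2})_{kk}^{2/3}\Big\}^{3/2}\le\kappa(L)\le\frac1K\operatorname{tr}(L^{1/2}).\tag{3}$$
In particular $\kappa(L)>0$ when $K\ge2$. The two bounds agree for vertex-transitive graphs.

**Theorem 2.** *Let $m=1$ and $p>0$, and fix a connected graph with $K\ge2$ regions. Write $\theta_c=\theta_c(L)$. Let $\omega=\theta\,\eta(\log\eta)^3$ with $\theta>0$ fixed, and let $\eta\to\infty$.*

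*(i) If $\theta>\theta_c$, then $\Pi(\lambda_1=\cdots=\lambda_K=0)\to1$.*

*(ii) If $\theta<\theta_c$, then, in probability,*
$$\max_k\sup_x|\lambda_k(x)-x|\to0,\qquad\frac{\bar N}{\eta\log\eta}\to\frac13\Big(\frac{\theta}{\theta_c}\Big)^{1/3}.$$

Thus the coupling first raises the number of steps, from order $\eta$ to about $(\eta\log\eta)/3$, and then removes all of them. Functions with many steps fluctuate less and so agree more closely with their neighbours, but zero functions agree exactly. The collapse occurs when the cost of approximate agreement reaches $\log\eta$ per region, which is the cost of having no steps. The settings $p$ and $1/p$ have the same threshold, and $p=1$ collapses earliest.

The same formula applies when the number of regions tends to infinity first. Put
$$\kappa_d=(2\pi)^{-d}\int_{[-\pi,\pi]^d}\Big(2d-2\sum_{i=1}^d\cos v_i\Big)^{1/2}\mathrm dv .$$

**Theorem 3.** *For $m=1$, $p>0$ and $d\ge2$, the critical value in Theorem 1 satisfies*
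$$\eta_c(\omega)\sim\frac{27\,p\,\kappa_d^2}{(p+1)^2}\,\frac{\omega}{(\log\omega)^3},\qquad\omega\to\infty .$$

For example, let $p=1$. Two adjacent regions have $\theta_c=8/27$. The square lattice has $\kappa_2\approx1{\cdot}916$, so it collapses at approximately $\omega=0{\cdot}040\,\eta(\log\eta)^3$ to leading order.

### 2·4. *Consequences for the posterior*

Let $f(\lambda_1,\ldots,\lambda_K)$ be the likelihood, with any other parameters fixed or integrated out. If $f$ is fixed, bounded and bounded away from zero, the posterior has a uniformly bounded density with respect to (1). Theorem 2 then holds for the posterior as well. The next result is uniform in the number of regions.

**Proposition 1.** *Let $m\ge1$, $p>0$, $\eta>1$ and $\omega\ge2$, and let every region have between one and $d_{\max}$ neighbours. Suppose that $f(0,\ldots,0)>0$ and $f\le e^{TK}f(0,\ldots,0)$ for some $T\ge0$. With posterior probability at least $1-e^{-K}$, the proportion of regions with $\lambda_k\ne0$ is at most*
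$$C(1+T+\log\eta)/\log\omega,$$
*where $C$ depends only on $(m,p,d_{\max})$. For a fixed graph, likelihood and $\eta$, the posterior probability that all functions vanish tends to one as $\omega\to\infty$.*

For a binomial model with logit link, $T$ may be taken as the average number of successes per region. Consequently, the limit of strong coupling is not a pooled analysis, even if all regions share the same non-constant true function.

## 3. Discussion

Each region in (1) pays separately for the complexity of its function, even when the functions are almost equal. As a result, $\omega$ controls complexity as well as dependence, and $\omega$ and $\eta$ should be chosen together. Our results are asymptotic, and they do not imply that the analyses of Rohrbeck et al. (2018) were in the collapsed regime.

Three questions remain open. For $m\ge2$ we prove only that $\log\eta_c(\omega)$ has order $\log\omega$, and we do not identify the exponent. We do not prove that $\eta_c$ is increasing, so a line of fixed $\eta$ might cross the phase boundary more than once. Finally, the proof of coexistence uses the reflection symmetries of the lattice, and irregular infinite maps would require another argument.

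## Appendix

### *Preliminaries*

The positive constants $c$ and $C$ may change from line to line and never depend on $n$, $\eta$, $\omega$ or $\ell$. The weight of an event is $Z$ times its probability under (1).

Put $q=(p+1)/2$, $c_p=p^{1/2}/q$ and $\alpha=1/(p+2)$. The Cauchy–Schwarz inequality for $\int_t^sx^{q-1}\mathrm dx$ and the inequality of arithmetic and geometric means give
$$c_p^2(s^q-t^q)^2\le\gamma_p(s,t)\le(s^q-t^q)^2 .$$
For $r,s,t\in[0,1]$ we therefore have
$$c|s-t|^{1/\alpha}\le\gamma_p(s,t)\le|s-t|,\qquad\gamma_p(s,t)\le2c_p^{-2}\{\gamma_p(s,r)+\gamma_p(t,r)\},\tag{A1}$$
where the upper bound $|s-t|$ is immediate from the definition. We use three elementary facts.

(F1) If $\lambda$ equals $t$ on a set of volume $v$ and $\Gamma(\lambda,g)\le r$, then $t$ is within $C(r/v)^\alpha$ of the average of $g$ on that set. This follows from (A1) and Jensen's inequality.

(F2) The polytope $O(\xi)$ is a union of simplices of volume $1/n!$, one for each linear extension of $\xi$ (Stanley, 1986). Thus the sorted marks are distributed as the order statistics of $n$ independent uniform variables, and each mark has density at most $n$.

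(F3) Divide $X$ into $j^m$ equal cells. For a monotonic function with values in $[0,1]$, the increments between the bottom and top corners of the cells sum to at most $mj^{m-1}$, because they telescope along diagonals. In particular, these functions form a compact subset of $L^1(X)$.

**Lemma A1.** *With $M=\int_X\lambda$, we have $\phi_n(M\le2/5)\le Ce^{-cn}$.*

*Proof.* Replace the zero coordinates of the locations by independent uniform variables. This gives independent uniform points $\xi_i'\succeq\xi_i$ of $X$, with $t_i\le\lambda(\xi_i')$. Take $j=100m$ in (F3). Except with probability $Ce^{-cn}$, the average mark exceeds $0{\cdot}49$ and each cell contains at most $1{\cdot}01\,nj^{-m}$ of the new points. Then $0{\cdot}49\le1{\cdot}01(M+0{\cdot}01)$, so $M>2/5$. ∎

**Lemma A2.** *There is $a_1>0$ such that, for $n\ge1$, $\omega\ge1$ and measurable $g:X\to[0,1]$,*
$$\int e^{-\omega\Gamma(\lambda,g)}\phi_n(\mathrm d\lambda)\le Cn^2\omega^{-a_1},\qquad\int_{N\ge1}e^{-\omega\Gamma(\lambda,g)}\mu(\mathrm d\lambda)\le C\eta^3\omega^{-a_1}.$$

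*Proof.* Let $s$ be the smallest positive difference among $0$, $1$ and the coordinates of the locations. Then $\phi_n(s\le\sigma)\le Cn^2\sigma$. A location below a point of $\xi_1+(0,s)^m$ is also below $\xi_1$, so $\lambda=t_1$ on this cube. By (F1) and (F2),
$$\phi_n\{\Gamma(\lambda,g)\le r\}\le Cn^2\sigma+Cn(r/\sigma^m)^\alpha .$$
Taking $r=\omega^{-1/2}$ and $\sigma=r^{1/(2m)}$ gives the first bound. Summing over $n$ gives the second. ∎

**Lemma A3.** *There is $a_2>0$ such that, for all large $\eta$, some set $A$ of functions has $L^1$-diameter at most $\eta^{-a_2}$ and $\mu(A)\ge\eta^{1/2}$.*

*Proof.* Put $n=\lfloor\eta\rfloor$, $\epsilon_0=1/(4I)$ and $\delta=n^{-\epsilon_0/5}$. Call $(n_S)$ admissible if $n\le n_S\le n+n^{1-\epsilon_0}$ for all $S$. Each admissible vector has $\mu$-mass at least $cn^{1-I}$, so together they have mass at least $cn^{3/4}$. It suffices to find one function $g$ such that, given any admissible vector, $\|\lambda-g\|_1\le C\delta^{1/(m+1)}$ with probability at least $1/2$.

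Fix an open cell $Q\subset X$. For a set $\xi$ of $N\le2In$ locations, let $\pi_\xi$ be the uniform distribution on $O(\xi)$. Put $F_\xi(t)=n^{-1}\sum_{\xi_i\in Q}t_i$, and let $z(\xi)$ be its least median under $\pi_\xi$.

*Step 1: fixed locations.* We adapt the midpoint argument for uniformly convex bodies of Arias-de-Reyna et al. (1998). Let $\zeta=n\delta^2/(16I)$. By (F2) and Hoeffding's inequality,
$$\pi_\xi\big(\big|\,\|t\|^2-N/3\,\big|\ge\zeta\big)\le2e^{-cn\delta^4}.$$
Within $O(\xi)\cap\{\|t\|^2\le N/3+\zeta\}$, let $A_1=\{F_\xi\le z(\xi)\}$ and $A_2=\{F_\xi\ge z(\xi)+\delta\}$. If $t\in A_1$ and $t'\in A_2$, then $\|t-t'\|^2\ge n^2\delta^2/N\ge8\zeta$. The parallelogram law gives $\|(t+t')/2\|^2\le N/3-\zeta$. By convexity and the Brunn–Minkowski inequality,
$$\pi_\xi(A_1)\pi_\xi(A_2)\le\pi_\xi\{(A_1+A_2)/2\}^2\le4e^{-2cn\delta^4}.$$
For large $n$ we have $\pi_\xi(A_1)\ge1/4$. Treating the lower tail in the same way, we obtain
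$$\pi_\xi\{|F_\xi-z(\xi)|\ge\delta\}\le Ce^{-cn\delta^4}.\tag{A2}$$

*Step 2: deleting locations.* Obtain $\xi'$ from $\xi$ by deleting at most $r=2In^{1-\epsilon_0}$ points. Every linear extension of $\xi'$ extends to $\xi$. Hence, under $\pi_\xi$, the marks on $\xi'$ have density at most $\operatorname{vol}O(\xi')/\operatorname{vol}O(\xi)\le(2In)^r$ with respect to $\pi_{\xi'}$. Now $r\log n=o(n\delta^4)$, and $|F_\xi-F_{\xi'}|\le r/n\le\delta$ for large $n$. Applying (A2) to $\xi'$ therefore gives $|z(\xi)-z(\xi')|\le2\delta$.

*Step 3: random locations.* Let $\xi^0$ consist of the first $n$ locations on each face, and let $z_Q$ be a median of $z(\xi^0)$. This number does not depend on the admissible vector. By concentration in Hamming distance (McDiarmid, 1989), except with probability $C\exp(-cn^{1/2})$, moving at most $n^{3/4}\le r$ points turns $\xi^0$ into a configuration with $z\le z_Q$. The same holds for $z\ge z_Q$. Step 2 gives $|z(\xi^0)-z_Q|\le4\delta$, and then $|z(\xi)-z_Q|\le6\delta$. By (A2), $|F_\xi-z_Q|\le7\delta$ except with probability $C\exp(-cn^{1/2})$.

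*Step 4: the function.* Use $j^m$ cells, where $j=\lceil\delta^{-1/(m+1)}\rceil$. With probability tending to one, the last bound holds in every cell, and every cell count is within $n\delta$ of $nj^{-m}$. The average mark in $Q$ is then within $8j^m\delta\le C/j$ of $j^mz_Q$. This average and the values of $\lambda$ on $Q$ all lie between the values of $\lambda$ at the bottom and top corners. Let $g=j^mz_Q$ on $Q$. Then (F3) gives $\|\lambda-g\|_1\le C/j$, as required. ∎

### *Proof of Theorem 1*

Throughout, $\omega$ is large. A cube is a translate of $\{0,1\}^d$. Let $\mathcal A$ be an event depending on the functions at $\{0,1\}^d$. Write $\mathcal A_y$ for its image on $y+\{0,1\}^d$ under successive reflections in coordinate planes through sites, and put $\chi(\mathcal A)=\Pi(\bigcap_y\mathcal A_y)^{1/K}$.

Given the functions on the planes fixed by a reflection, the two halves of the torus are independent mirror copies. Thus $\Pi$ is reflection positive. The chessboard estimate then states that
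$$\Pi\Big(\bigcap_{y\in V}\mathcal A_y\Big)\le\chi(\mathcal A)^{|V|}\tag{A3}$$
for every set $V$ of sites. Moreover, $\chi$ is subadditive; see Fröhlich et al. (1978) and Biskup (2009, §5).

*Step 1: unlikely cubes.* If $A$ has $L^1$-diameter at most $r$, then (A1) gives
$$Z^{1/K}\ge\mu(A)e^{-d\omega r}.\tag{A4}$$

Let $\mathcal S_\tau$ be the event that the values of $M$ at two corners differ by more than $\tau$. Some edge of the cube then has discrepancy at least $c(\tau/d)^{1/\alpha}$. Reflecting that edge produces at least $2^{-d}K$ such edges, an event of weight at most $\eta^K\exp(-c_\tau\omega K)$. By compactness, for each $r>0$ there is a set of diameter at most $r$ with mass at least $c_r\eta$. Taking $r$ small in (A4), and adjusting $c_\tau$, we obtain
$$\chi(\mathcal S_\tau)\le C_\tau e^{-c_\tau\omega}.\tag{A5}$$

For $n\ge1$, let $\mathcal N_n$ be the event that $N_0=n$ and all corners have $M\le2/5$. After reflection, every site has $M\le2/5$, and the $2^{-d}K$ sites with even coordinates have $n$ steps. These sites are mutually non-adjacent, and we integrate over them first. By Lemmas A1 and A2, each contributes at most $C\min(e^{-cn},n^2\omega^{-a_1})$. Every other site contributes at most $\mu(M\le2/5)\le C$. Since $Z\ge1$, there is $a_3>0$ with
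$$\sum_{n\ge1}n\,\chi(\mathcal N_n)\le C\omega^{-a_3}.\tag{A6}$$

Call a cube flat if all its corners have $N=0$, high if all have $M\ge1/3$, and bad otherwise. Outside $\mathcal S_{1/20}$, a bad cube has $M\le2/5$ at every corner and $N\ge1$ at some corner. By (A5), (A6) and symmetry,
$$\chi(\text{bad})\le C\omega^{-a_3}\qquad(\eta>1).\tag{A7}$$

*Step 2: extreme values of $\eta$.* If $M_0<1/3$, the cube at the origin is flat or bad. Since $\chi(\text{flat})=Z^{-1/K}$,
$$\Pi(M_0<1/3)\le Z^{-1/K}+C\omega^{-a_3}.\tag{A8}$$
Put $b_0=1/a_2$ and $b=b_0+1$. Lemma A3 and (A4) give
$$\Pi(M_0<1/3)\le C\omega^{-b_0/2}+C\omega^{-a_3}\qquad(\eta\ge\omega^{b_0}).\tag{A9}$$
In the other direction, reflect the event $\{N_0\ge1\}$ and apply Lemma A2. For a sufficiently small $a_4>0$,
$$\Pi(N_0\ge1)\le\eta\,(C\eta^3\omega^{-a_1})^{2^{-d}}\le1/4\qquad(\eta\le\omega^{a_4}).\tag{A10}$$

*Step 3: a contour bound.* We claim that, for each fixed $j$,
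$$\limsup_\ell\max_y\Pi(M_0\ge7/20,\ N_y=0)\le C_j\omega^{-j}.\tag{A11}$$
Fix an integer $R\ge j/a_3$. Extend the configuration periodically, and regard cubes as closed subsets of $\mathbb R^d$. By (A5), at a cost $C_R\exp(-c_R\omega)$ in probability, we may assume that $\mathcal S_{1/(60R)}$ occurs in no cube of the boxes $[-R,R]^d$ and $y+[-R,R]^d$. On the event in (A11), the first box then consists of high cubes, and the second meets no high cube.

Let $U$ be the component containing $0$ of the union of high cubes, and let $W$ be the component of $\mathbb R^d\setminus U$ containing $y$. The closure and the complement of $W$ are closed connected sets covering $\mathbb R^d$. Their intersection $\partial W$ is therefore connected, by the unicoherence of $\mathbb R^d$. Every point of $\partial W$ lies in a cube that is not high but touches a high cube, and such a cube is bad.

Let $i$ be the diameter of $\partial W$ in the maximum norm. If $i$ is finite, $\partial W$ lies in a box of side $i$, whose complement is connected because $d\ge2$. That box must contain one of the two boxes above. Hence $i\ge R$, and $\partial W$ lies within distance $i$ of $0$ or $y$.

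If $i<\ell/2$, there is consequently a sequence of $i$ distinct bad cubes, each touching the next, that starts within distance $i$ of $0$ or $y$. Otherwise there is such a sequence of length $\ell/2$ somewhere. In either case the cubes are distinct on the torus. By (A3), the probability is at most
$$\sum_{i\ge R}Ci^d\{3^d\chi(\text{bad})\}^i+K\{3^d\chi(\text{bad})\}^{\ell/2}.$$
Together with (A7), this proves (A11).

*Step 4: the number of steps.* Let $\eta\le\omega^b$, and consider $E(N_0;N_y=0)$. Since $0\le\Gamma\le1$, the distribution of $N_0$ has density at most $e^{2d\omega}$ with respect to its geometric prior. Values $N_0>\omega^{b+2}$ therefore contribute at most $C\omega^{b+2}\exp(2d\omega-\omega^2)$.

If $1\le N_0\le\omega^{b+2}$ and $N_y=0$, then $\mathcal N_{N_0}$, $\mathcal S_{1/20}$ or the event in (A11) occurs. Apply (A5), (A6) and (A11) with $j\ge b+2+a_3$, and average over pairs of sites. Writing $\rho$ for the proportion of sites with no steps, we obtain
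$$\limsup_\ell E(\bar N\rho)\le\varepsilon,\qquad\varepsilon=C\omega^{-a_3}.\tag{A12}$$

*Step 5: the jump.* The free energy is convex in $\beta=\log(1-1/\eta)$, and the derivative of $K^{-1}\log Z$ with respect to $\beta$ is $E(\bar N)$. Let $\Psi'_-\le\Psi'_+$ be the one-sided derivatives. Convexity gives $\limsup E(\bar N)\le\Psi'_+$. The exponential Markov inequality shows that the distance from $\bar N$ to $[\Psi'_-,\Psi'_+]$ tends to zero in probability.

Since $\rho\ge1-\bar N$, (A12) implies $\Psi'(1-\Psi')\le\varepsilon$ at every point of differentiability with $\eta<\omega^b$. At such points either $\Psi'\le2\varepsilon$ or $\Psi'>1/2$. By monotonicity there is $\eta_c\in[1,\omega^b]$ such that $\Psi'_+\le2\varepsilon$ for $\eta<\eta_c$, and $\Psi'_-\ge1/2$ for $\eta_c<\eta<\omega^b$.

In the first range, $\limsup E(N_0)\le2\varepsilon$. In the second, $\bar N\ge1/4$ with probability tending to one, so (A12) gives $\limsup\Pi(N_0=0)\le4\varepsilon$. By (A7), $\limsup\Pi(M_0<1/3)\le C\omega^{-a_3}$ there.

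The bounds (A9) and (A10) now force $\omega^{a_4}\le\eta_c\le\omega^{b_0}$, and (A9) covers $\eta\ge\omega^b$. Taking $a<\min(a_3,a_4,b_0/2)$ proves (i), (ii) and the non-differentiability in (iii).

Finally, the space of monotonic functions is compact in $L^1$, the discrepancy is continuous on it, and $\mu/\eta$ is continuous in $\eta$ in total variation. Weak limit points as $\ell\to\infty$, and then as $\eta\uparrow\eta_c$ or $\eta\downarrow\eta_c$, are therefore translation-invariant Gibbs measures at $\eta_c$. The events $\{\lambda_k=0\}$ and $\{M_k\ge1/3\}$ are closed, so their lower probability bounds pass to the respective limits. ∎

### *Proof of Theorem 2*

Let $m=1$, $u=\log\eta$ and $\omega=\theta\eta u^3$. Constants may now depend on $\theta$ and on the graph. A quantity is negligible if it is $O(\eta^{-j})$ for every $j$. We use two classical results.

The first is strong approximation. The uniform empirical process (Komlós et al., 1975) and the uniform quantile process (Csörgő & Révész, 1978) can each be coupled with a Brownian bridge, with uniform error at most $Cn^{-1/4}$ except with probability $C\exp(-cn^{1/4})$. Under $\phi_n$, $\lambda$ is the empirical quantile function of the marks composed with the empirical distribution function of the locations, and these are independent.

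Except with probability smaller than every power of $n$, the empirical distribution function is within $n^{-0\cdot49}$ of the identity, and a bridge varies by at most $n^{-0\cdot22}$ over such distances. Adding the two independent bridges, we obtain a Brownian bridge $B$ such that
$$\sup_x|\lambda(x)-x-(2/n)^{1/2}B(x)|\le n^{-0\cdot7},\tag{A13}$$
except with probability $O(n^{-j})$ for every $j$.

The second result is a Karhunen–Loève expansion (Deheuvels & Martynov, 2003). The variable $\int_0^1px^{p-1}B(x)^2\mathrm dx$ is distributed as $c_p^2\sum_iY_i^2/z_i^2$. Here the $Y_i$ are independent standard normal variables, and $z_i\sim\pi i$ are the positive zeros of the Bessel function $J_{1/(p+1)}$. Hence, as $v\to\infty$,
$$\log E\exp\Big\{-\frac{v^2}2\int_0^1px^{p-1}B(x)^2\mathrm dx\Big\}=-\frac12\sum_i\log\Big(1+\frac{c_p^2v^2}{z_i^2}\Big)\sim-\frac{c_pv}2.\tag{A14}$$

Put $p'=\min(p,1)$, $\epsilon=p'/10$ and $\iota(x)=x$. For use in Theorem 3, we allow $H$ to contain an additional term $\sum_kh_k\Gamma(\lambda_k,\iota)$ with fixed $h_k\ge0$, and write $L_h=L+\operatorname{diag}(h)$.

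**Lemma A4.** *The weight $Z^*$ of the event $\{\min_kN_k>\eta^{1-\epsilon}\}$ satisfies*
$$\log Z^*=Ku\big[1-\{\theta/\theta_c(L_h)\}^{1/3}+o(1)\big].$$
*Conditionally on this event, the two limits in Theorem 2(ii) hold with $\theta_c=\theta_c(L_h)$.*

*Proof.* Configurations with some $N_k>\eta u^2$ have negligible weight. Fix the $N_k$ in $(\eta^{1-\epsilon},\eta u^2]$. Couple the independent functions $\lambda_k\sim\phi_{N_k}$ with independent bridges $B_k$, and put $G_k=(2/N_k)^{1/2}B_k$. Outside a negligible event, (A13) holds and $\sup|B_k|\le u$ for every $k$. Then, uniformly in $x$,
$$|\lambda_k(x)-x-G_k(x)|\le\eta^{-0\cdot63},\qquad|\lambda_k(x)-x|+|G_k(x)|\le Cu\,\eta^{-(1-\epsilon)/2}.\tag{A15}$$

We compare $H$ with $H_G=\int_0^1px^{p-1}G(x)^{\mathrm T}L_hG(x)\,\mathrm dx$. For $x\le\eta^{-0\cdot3}$, both integrands are at most $Cx^{p'-1}u^2\eta^{\epsilon-1}$. To see this for $H$, use (A1) and $\gamma_p(s,x)\le x^{p-1}(s-x)^2$ when $p\le1$, and $\gamma_p(s,t)\le p(s-t)^2$ when $p>1$. After multiplication by $\omega$, this interval contributes $O(u^5\eta^{\epsilon-0\cdot3p'})=o(1)$.

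For $x>\eta^{-0\cdot3}$ we have $\lambda_k(x)/x\to1$ uniformly, so
$$\gamma_p\{\lambda_k(x),\lambda_{k'}(x)\}=\{1+o(1)\}px^{p-1}\{\lambda_k(x)-\lambda_{k'}(x)\}^2,$$
and likewise with $\iota$ in place of $\lambda_{k'}$. Since $\omega\eta^{-1\cdot26}\to0$, (A15) yields $\omega H=\{1+o(1)\}\omega H_G+o(1)$, uniformly over the $N_k$.

Let $D=\operatorname{diag}(N_k)$. Diagonalize $D^{-1/2}L_hD^{-1/2}$ and apply (A14) with $v=2(\omega\nu)^{1/2}$ to each eigenvalue $\nu$. Bounded values of $v$ contribute $O(1)$, whereas the sum of all the $v$ diverges by (3). Up to a negligible additive error,
$$E(e^{-\omega H}\mid N_1,\ldots,N_K)=\exp\Big[-\{1+o(1)\}c_p\omega^{1/2}\operatorname{tr}\{(D^{-1/2}L_hD^{-1/2})^{1/2}\}\Big],$$
where the expectation is for independent functions.

Write $\bar N=s\eta u$ and $\sigma=c_p\kappa(L_h)\theta^{1/2}$. After including the geometric factors, the weight of $(N_1,\ldots,N_K)$ is at most
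$$\exp\big(-Ku\,[\,s+\{1+o(1)\}\sigma s^{-1/2}\,]\big)$$
plus a negligible term. There are at most $(\eta u^2)^K$ such vectors. The function $s+\sigma s^{-1/2}$ has its unique minimum at
$$s_*=(\sigma/2)^{2/3}=\tfrac13\{\theta/\theta_c(L_h)\}^{1/3},$$
where it equals $3s_*$. This proves the upper bound.

For the lower bound, take a nearly minimizing matrix $D'$ in (2). Sum over the $\{1+o(1)\}\eta^K$ vectors with $0\le N_k-s_*D'_{kk}\eta u\le\eta$.

Restricting $s$ away from $s_*$ strictly lowers the exponent in the upper bound, which gives the limit of $\bar N$. The limit of the functions follows from (A15). ∎

Now take $h=0$. We claim that
$$Z=1+Z^*+o(1).\tag{A16}$$
Configurations having an edge with discrepancy above $1/\eta$ have weight at most $\eta^K\exp(-\theta u^3)$, and we discard them. We first show that, for a sufficiently large fixed $n_0$ and all large $\eta$,
$$\sup_g\phi_n\{\Gamma(\lambda,g)\le1/\eta\}\le\eta^{-K-1}\qquad(n_0\le n\le\eta^{1-\epsilon}).\tag{A17}$$

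Suppose that $n\le\eta^{\alpha/4}$. Order the locations, and let $s_i$ be the length of the interval on which $\lambda=t_i$. By (F1), each $t_i$ is confined to an interval of length $C(\eta s_i)^{-\alpha}$. Both $(t_i)$ and $(s_i)$ have density at most $n!$ on $[0,1]^n$, and they are independent. As $\alpha<1$, the probability is at most $(Cn^2\eta^{-\alpha})^n\le(C\eta^{-\alpha/2})^{n_0}$, which suffices.

Suppose instead that $n>\eta^{\alpha/4}$. Outside a negligible event, (A13) holds and $\lambda\ge1/4$ on $[1/2,1]$. On that interval, $\gamma_p(\lambda,g)\ge c(\lambda-g)^2$. The event in (A17) therefore confines $B$ to a fixed ball of $L^2[1/2,1]$ with radius
$$Cn^{1/2}(\eta^{-1/2}+n^{-0\cdot7})\le\eta^{-c}.$$
The projections of $B$ on $j$ fixed orthonormal functions have a bounded joint density. The probability of the ball is thus $O(\eta^{-cj})$ for every $j$, and (A17) follows.

By (A17), configurations with some $N_k\in[n_0,\eta^{1-\epsilon}]$ have weight $O(1/\eta)$, as is seen by integrating over $\lambda_k$ first. Next suppose that no count lies in this interval but counts occur on both sides of it. By connectedness, two adjacent regions have $N_k<n_0$ and $N_{k'}>\eta^{1-\epsilon}$. Then $\|\lambda_k-\iota\|_1\ge1/(4n_0)$, whereas $\|\lambda_{k'}-\iota\|_1=o(1)$ outside a set of negligible weight. This contradicts the bound on their discrepancy.

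Finally, configurations with all counts below $n_0$, but not all zero, have weight $O(\omega^{-a_1})$ by Lemma A2. This proves (A16).

By Lemma A4, $Z^*\to0$ if $\theta>\theta_c$ and $Z^*\to\infty$ if $\theta<\theta_c$. Both parts of the theorem follow. ∎

### *Proof of Theorem 3*

Divide the torus into blocks of side $j$, a power of two. Let $L$ be the Laplacian of one block, and let $h_k$ be $2c_p^{-2}$ times the number of edges leaving the block at $k$.

The spectra of $L$ and $L_h$ lie in a bounded interval that does not depend on $j$. Approximate the square root uniformly by polynomials on this interval. This shows that the diagonal entries of $L^{1/2}$ and $L_h^{1/2}$ tend to $\kappa_d$, uniformly as the distance from the boundary of the block grows. These entries are bounded, so (3) implies that both $\theta_c(L)$ and $\theta_c(L_h)$ tend to $\theta_d=(p+1)^2/(27p\kappa_d^2)$ as $j\to\infty$.

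Let $\omega=\theta\eta(\log\eta)^3$ and $\eta\to\infty$. If $\theta<\theta_d$, fix $j$ with $\theta<\theta_c(L_h)$. Bound each discrepancy between blocks by (A1), with $\iota$ as the intermediate function. Then $Z^{1/K}\ge(Z^*)^{1/j^d}$, which tends to infinity by Lemma A4, uniformly in $\ell$. By (A8), $\Pi(M_0<1/3)\to0$. This excludes Theorem 1(i), so $\eta\ge\eta_c(\omega)$ eventually.

If $\theta>\theta_d$, fix $j$ with $\theta>\theta_c(L)$, and delete the edges between blocks. With $Z_j$ denoting the normalizing constant of one block, (A16) and Lemma A4 give
$$\chi(\text{high})\le(Z_j-1)^{1/j^d}\to0 .$$
Hence $\Pi(M_0\ge1/3)\le\chi(\text{high})+\chi(\text{bad})\to0$, uniformly in $\ell$. This excludes Theorem 1(ii), so $\eta\le\eta_c(\omega)$ eventually.

In both cases $\eta\sim\omega/\{\theta(\log\omega)^3\}$. Letting $\theta\to\theta_d$ completes the proof. ∎

### *Proof of Proposition 1*

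Put $s=C_0(1+T+\log\eta)/\log\omega$, with $C_0$ large. We may assume that $s<1$, in which case the second bound in Lemma A2 is at most $\omega^{-a_1/2}$.

If more than $sK$ functions are non-zero, at least $sK/(d_{\max}+1)$ of them belong to mutually non-adjacent regions. There are at most $2^K$ choices of these regions, and each has a neighbour outside the chosen set. Integrate over the chosen regions first. The posterior normalizing constant is at least $f(0,\ldots,0)$, so the posterior probability is at most
$$(2\eta e^T)^K\,\omega^{-a_1sK/\{2(d_{\max}+1)\}}\le e^{-K}$$
when $C_0$ is large enough. Similarly, the posterior probability that any function is non-zero is at most $CKe^{TK}\eta^{K+2}\omega^{-a_1}$, which tends to zero as $\omega\to\infty$. ∎
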